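\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\HH}{\mathbf H}
\newcommand{\av}{\bar\sigma}

\title{\bf Secret sharing on subgraphs of the cube\\ and on finite lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Csirmaz proved that the $d$-dimensional cube, $d\ge2$, has information ratio
$d/2$. We show that the ratio of every subgraph of a cube lies between its
maximal edge density and that density plus one. For the lattice $L^d_k$ with
$k$ vertices along each of $d\ge2$ axes we find the exact average ratio for
every even $k$; the cube is the case $k=2$. We find the worst case ratio
exactly for $k=4$, and within $0.271$ for every even $k$. The conjecture that
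this ratio equals $d$ for $k\ge4$ turns out to be false for all $d\ge3$.
\end{abstract}

\section{Introduction}

A perfect secret sharing scheme on a graph $G$ assigns a share to each vertex
so that the two ends of any edge can compute the secret, while an independent
set learns nothing about it. The size of a share is measured relative to that
of the secret. The best possible size of the largest share is the {\em worst
case information ratio} $\sigma(G)$, and the best possible mean size is the
{\em average information ratio} $\av(G)$. See \cite{beimel} for background.

Exact values are hard to obtain. Stinson \cite{stinson} showed that
$\sigma(G)\le(d+1)/2$ when all degrees are at most $d$, and families attaining
this bound were built in \cite{blundo,girth,smallest}. The worst case ratio of
trees was found in \cite{trees}. Our starting point is the theorem of Csirmaz
\cite{cube} that both ratios of the $d$-dimensional cube are $d/2$ for
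$d\ge2$.

The number $d/2$ is the number of edges per vertex, and in this form the lower
bound needs neither symmetry nor a product structure. Write $e(U)$ for the
number of edges inside the vertex set $U$, and $\rho(G)$ for the maximum of
$e(U)/|U|$ over nonempty $U$.

\begin{theorem}\label{thm:sub}
Let $G$ be a subgraph of a cube, spanned or not, with at least one edge. In
every scheme on $G$ the shares of any vertex set $U$ have total size at least
$e(U)$. Moreover,
$$\rho(G)\le\sigma(G)\le\rho(G)+1 .$$
\end{theorem}

Both bounds are attained. The same argument places both ratios of the $q$-ary
cube between $d(1-1/q)$ and $d$.

It was also shown in \cite{cube} that the infinite lattice $L^d$ has ratio
$d$. The proof goes through the finite lattices $L^d_k$ on $\{1,\dots,k\}^d$,
$k$ even, and gives $\av(L^d_k)\ge d(1-1/k)$. The exact average and worst case
ratios of $L^d_k$ were left as open problems. We solve the first one.

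\begin{theorem}\label{thm:av}
For every even $k\ge2$,
$$\av(L^d_k)=d\Big(1-\frac1k\Big)\quad\mbox{if }d\ge3,\qquad
\av(L^2_k)=2\Big(1-\frac1k\Big)+\frac{k-2}{k(k-1)} .$$
\end{theorem}

For $k=2$ this is the value $d/2$ of the cube. When $d\ge3$ the new part is
the construction; in the plane both bounds are new.

Concerning the second problem, it was conjectured in \cite{cube} that
$\sigma(L^d_k)=d$ whenever $d\ge2$ and $k\ge4$. This is true for $d=2$
\cite{infinite}. We show that it fails in every other case, and we locate the
true value.

\begin{theorem}\label{thm:worst}
Let $d\ge2$, let $k\ge4$ be even, and put
$\tau=\min\{d,\;d-(d-k+2)/k\}$.
\begin{itemize}
\item[\rm(a)] $\tau-0.271<\sigma(L^d_k)\le\tau$. If $k=4$ or $d=2$, then
$\sigma(L^d_k)=\tau$; in particular, $\sigma(L^d_4)=(3d+2)/4$.
\item[\rm(b)] $\sigma(L^d_k)\ge d-4\binom d3/(k-2)^3$.
\item[\rm(c)] If $d\ge3$, then every finite spanned subgraph of $L^d$ has
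worst case ratio strictly below $d$.
\end{itemize}
\end{theorem}

For fixed $d$, part (b) reduces the error term $d/k$ of \cite{cube} to
$O(k^{-3})$. In the language of \cite{infinite}, part (c) says that the ratio
of $L^d$ is not local for $d\ge3$.

All our lower bounds come from one lemma about edge-ordered graphs mapped into
$G$. Its basic step is extracted from the induction in \cite{cube}. Gaining an
extra unit from an outside neighbor is an idea used in
\cite{trees,smallest}. That ordering the edges of the cube by direction makes
increasing paths unique is known from temporal networks and good
edge-labellings \cite{kkk,mmp}.

Section \ref{s:defs} collects the tools. The lemma and Theorem \ref{thm:sub}
are proved in Section \ref{s:sub}. Sections \ref{s:av} and \ref{s:worst} treat
the two ratios of the finite lattice, and Section \ref{s:conc} lists what
remains open.

\section{Definitions}\label{s:defs}

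Unions of vertex sets are written by juxtaposition. A {\em scheme} on the
finite graph $G=\langle V,E\rangle$ consists of jointly distributed random
variables: the secret $\xi$, with entropy $\HH(\xi)>0$, and the shares
$\xi_v$, $v\in V$. The collection $\xi_A$ of the shares in $A$ must be
independent of $\xi$ if $A$ is an independent set, and must determine $\xi$
otherwise. Put
$$f(A)=\frac{\HH(\xi_A)}{\HH(\xi)},\qquad
g(A)=\frac{\HH(\xi_A\mid\xi)}{\HH(\xi)},\qquad g(v|Z)=g(Zv)-g(Z).$$
The {\em size} of the share of $v$ is $f(v)$. The ratios $\sigma(G)$ and
$\av(G)$ are the infima, over all schemes, of the maximum and of the mean of
these sizes.

Both $f$ and $g$ are monotone and submodular. Hence $g(v|Z)$ is nonnegative,
and does not increase when $Z$ grows. We have $g(A)=f(A)$ if $A$ is
independent, and $g(A)=f(A)-1$ otherwise.

\begin{fact}\label{f:key}
If $uv$ is an edge, and both $Zu$ and $Zv$ are independent, then
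$g(u|Z)\ge1+g(u|Zv)$.
\end{fact}
\begin{proof}
$g(u|Z)=f(Zu)-f(Z)\ge f(Zuv)-f(Zv)=1+g(u|Zv)$.
\end{proof}

A {\em square} is a cycle of length four. A {\em cover} of $G$ gives
nonnegative rational weights to the stars and squares contained in $G$ so that
each edge gets total weight at least $1$. It is {\em exact} if each edge gets
exactly $1$. The {\em load} of a vertex is the total weight of the stars and
squares containing it. We use Stinson's decomposition theorem in the following
form.

\begin{fact}[\cite{stinson}]\label{f:stinson}
For every cover there is a scheme in which each $f(v)$ is at most the load of
$v$.
\end{fact}

\begin{fact}\label{f:split}
Split each edge into two nonnegative rational parts with sum $1$, and charge
one part to each endpoint. If the total charge of $v$ is $c(v)$, then there is
a cover in which every $v$ has load at most $1+c(v)$.
\end{fact}
\begin{proof}
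Pick $t\in[0,1]$ uniformly. At each $v$ take the star whose leaves are the
neighbors $u$ charged more than $t$ for $uv$. Weight each star by the expected
number of times it is taken.
\end{proof}

\section{The case of subgraphs of the cube}\label{s:sub}

A walk in an edge-ordered graph is {\em increasing} if its edges form a
strictly increasing sequence.

\begin{definition}
An {\em unfolding} of $G$ consists of a finite bipartite graph $H$ with
classes $P$ and $Q$, a linear order on its edges, a homomorphism $\pi:H\to G$,
and a set of pairwise nonadjacent leaves of $H$, called {\em free}. An edge at
a free vertex is a {\em stub} of its other endpoint. We require that
\begin{itemize}
\item[(U1)] $\pi(P)$ is independent in $G$;
\item[(U2)] a stub of $q\in Q$ is the first edge at $q$, and a stub of
$p\in P$ is the last edge at $p$;
\item[(U3)] if an increasing walk of length at least $3$ leads from $p\in P$
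to $q\in Q$, then $\pi(p)$ and $\pi(q)$ are not adjacent.
\end{itemize}
\end{definition}

The non-free vertices mapped to $v$ are the {\em copies} of $v$. A stub points
{\em towards} the image of its free end.

\begin{lemma}\label{l:main}
For every unfolding and every scheme on $G$,
$$\sum_{x\ \rm not\ free}f(\pi(x))\ge|E(H)| .$$
\end{lemma}

\begin{proof}
Process the edges of $H$ in order. At any moment let $Z_x$ be the set of all
$\pi(p)$, $p\in P$, such that a nonempty increasing walk of processed edges
leads from $p$ to $x$. Let $\Phi$ be the sum of $g(\pi(x)|Z_x)$ over the
non-free vertices, leaving out those vertices of $P$ whose stub has been
processed. Initially $\Phi$ is the left hand side of the inequality, and it is
never negative. So it suffices to show that each step lowers $\Phi$ by at
least $1$.

Let the next edge be $pq$, with $p\in P$, $u=\pi(p)$ and $v=\pi(q)$. Put
$R=Z_pZ_q$. The step replaces $Z_p$ by $R$ and $Z_q$ by $Ru$, and changes no
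other set. By (U1) the set $Z_pu$ is independent. A walk witnessing $z\in Z_p$
has length at least $2$ and can be continued along $pq$, so $Z_pv$ is
independent by (U3). Thus Fact \ref{f:key} applies with $Z=Z_p$.

If neither end is free, then
\begin{align*}
g(u|Z_p)+g(v|Z_q)&\ge1+g(u|Z_pv)+g(v|Z_q)\\
&\ge1+g(u|Rv)+g(v|R)\\
&=1+g(u|R)+g(v|Ru),
\end{align*}
as needed. If $p$ is free, then $R=\emptyset$ by (U2), and
$g(v|\emptyset)\ge1+g(v|u)$. If $q$ is free, then the term $g(u|Z_p)\ge1$
leaves the sum, and by (U2) no later step involves $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
We start with the upper bound. Any $m$ edges touch at least $m/\rho(G)$
vertices. By the weighted form of Hall's theorem the edges can therefore be
split so that no vertex is charged more than $\rho(G)$. Facts \ref{f:split}
and \ref{f:stinson} give $\sigma(G)\le\rho(G)+1$.

For the lower bound let $H$ be the subgraph of $G$ spanned by $U$, let $\pi$
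be the inclusion, and let $P$ consist of the vertices with even coordinate
sum. No vertex is free. The {\em direction} of an edge is the coordinate it
changes. Order the edges by direction, breaking ties arbitrarily. Edges of one
direction are disjoint, so an increasing walk of length $\ell$ changes $\ell$
different coordinates. Hence (U3) holds, and Lemma \ref{l:main} gives
$\sum_{v\in U}f(v)\ge e(U)$. Choosing the densest $U$ yields
$\sigma(G)\ge\rho(G)$.
\end{proof}

For $d\ge2$ the $d$-dimensional cube has $\sigma=\rho=d/2$. Attaching a
pendant edge to each of its vertices gives a subgraph of the
$(d+1)$-dimensional cube with $\rho=d/2$ and, by \cite{smallest},
$\sigma=d/2+1$. So neither bound can be improved.

The {\em $q$-ary cube} has vertex set $\{1,\dots,q\}^d$, two words being
adjacent when they differ in exactly one place.

\begin{theorem}
For $d\ge1$ and $q\ge2$, both ratios of the $q$-ary cube lie between
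$d(1-1/q)$ and $d$.
\end{theorem}
\begin{proof}
Each axis-parallel line is a complete graph. Independent $2$-out-of-$q$
threshold schemes on the lines give shares of size $d$.

For the lower bound let $P$ be the set of words whose coordinate sum is
divisible by $q$, and let $H$ consist of the $d(q-1)q^{d-1}$ edges meeting
$P$, ordered by direction. Each line contains one vertex of $P$, so $P$ is
independent and the edges of one direction form disjoint stars. An increasing
walk thus takes at most two steps in each direction it uses, and it changes
that coordinate. If its length is at least $3$, its ends differ in at least
two places. Now apply Lemma \ref{l:main}.
\end{proof}

\section{The case of the finite lattice: average ratio}\label{s:av}

The graph $L^d$ has vertex set $\mathbb Z^d$, with edges between points at
distance $1$, and $L^d_k$ is spanned by $\{1,\dots,k\}^d$. In this section $k$
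is even. In all unfoldings of lattices, $P$ and $Q$ are the preimages of the
two chessboard classes, so (U1) is automatic.

An edge along which a coordinate changes between $x$ and $x+1$ is {\em odd} or
{\em even} according to the parity of $x$. In each direction, a vertex lies on
exactly one odd edge. It also lies on exactly one even edge, unless its
coordinate is {\em extreme}, that is, $1$ or $k$. A square is {\em odd}, {\em
even} or {\em mixed} according to the parities of its edges.

\begin{lemma}\label{l:squares}
For $d\ge3$ the graph $L^d_k$ has an exact cover by squares. In this cover the
load of each vertex is half of its degree.
\end{lemma}
\begin{proof}
First let $d=3$. Take all mixed squares, and those odd squares whose constant
coordinate is extreme. We claim that every edge is in exactly two of them.
Consider an edge of direction $1$ whose second and third coordinates are $y$
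and $z$. If it is even, it is in one mixed square for each of the other two
directions. Suppose it is odd. If $y$ is not extreme, the edge is in a mixed
square of directions $1,2$. If $y$ is extreme, it is in a chosen odd square of
directions $1,3$ instead. In the same way $z$ contributes exactly one square,
and there are no others.

For general $d$ take these squares in every axis-parallel three-dimensional
section, and normalize; each edge lies in $\binom{d-1}2$ sections. A square
through $v$ contains two edges at $v$, which gives the load.
\end{proof}

A path is a subgraph of a cube, hence so is $L^d_k$. It has $dk^{d-1}(k-1)$
edges, so Theorem \ref{thm:sub} and Lemma \ref{l:squares} prove Theorem
\ref{thm:av} for $d\ge3$. The graph $L^2_2$ is a square and has ratio $1$. It
remains to prove the following.

\begin{theorem}\label{thm:plane}
For even $k\ge4$ the least total share size on $L^2_k$ is
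$|E|+k(k-2)/(k-1)$, where $|E|=2k(k-1)$.
\end{theorem}

A {\em side vertex} is a vertex of the boundary cycle other than a corner. A
vertex off the boundary is {\em inner}, and so is an edge between two such
vertices. A {\em rung} joins a side vertex to an inner vertex. For a boundary
vertex $u$ at position $x$ along its side let
$$\delta_u=k-x\ \mbox{ if $x$ is even},\qquad
\delta_u=x-1\ \mbox{ if $x$ is odd}.$$
Thus $\delta_u=0$ at the corners, and $\delta_u=k-2$ next to them. For a
boundary edge $uu'$,
\begin{equation}\label{e:delta}
\delta_u+\delta_{u'}=\begin{cases}k-2&\mbox{if $uu'$ is odd,}\\
k&\mbox{if $uu'$ is even.}\end{cases}
\end{equation}
Summing over the $2k-4$ even boundary edges gives $\sum_u\delta_u=2k(k-2)$.
Put $\Lambda=2k-2$. The value claimed in the theorem is then
$|E|+\sum_u\delta_u/\Lambda$.

\begin{proof}[Proof of the upper bound]
Give weight $(k-2)/\Lambda$ to the mixed squares and $k/\Lambda$ to the other
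squares. At each side vertex $u$ give weight $\delta_u/\Lambda$ to the star
formed by its two boundary edges. An edge off the boundary is in one square of
each kind, and so gets weight $1$. By (\ref{e:delta}) the boundary edges also
get weight $1$. A square has as many vertices as edges, while a star has one
more. Hence the total load is $|E|+\sum_u\delta_u/\Lambda$.
\end{proof}

For the lower bound we build an unfolding with $\Lambda$ copies of each
vertex.
\begin{itemize}
\item Over an inner edge put a perfect matching between the copies.
\item Over a boundary edge $uu'$, give $\delta_u+\delta_{u'}$ copies of $u$ a
stub towards $u'$, give as many copies of $u'$ a stub towards $u$, and match
the remaining copies. No copy gets two stubs. So a side vertex has $k$ {\em
even} and $k-2$ {\em odd} copies, named after the edge under their stub, and a
corner has two copies without a stub.
\item Over the rung at the side vertex $u$, leave $\delta_u$ copies unmatched
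at each end, and match the rest. Call the unmatched copies {\em short} for
this rung. The short copies of $u$ are chosen among the even ones.
\end{itemize}
Each copy has at most one edge over any edge of the lattice, and
\begin{equation}\label{e:count}
|E(H)|=\Lambda|E|+2\sum_u\delta_u-\sum_u\delta_u=\Lambda|E|+\sum_u\delta_u .
\end{equation}
The edges of $H$ over a fixed square form disjoint paths and cycles, which we
call {\em strands}. A strand is {\em free} if it contains a stub.

\begin{lemma}\label{l:strands}
The matchings can be chosen so that no strand contains two stubs, and no free
strand contains a matching edge over an even boundary edge.
\end{lemma}

\begin{proof}
Only squares with a boundary edge carry stubs. First take a square $cuvu'$
where $c$ is a corner and $v$ is inner. Its boundary edges are odd, and
$\delta_u=\delta_{u'}=k-2$. Form two $4$-cycles from the two stubless copies
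of $c$, the two even non-short copies of $u$, those of $u'$, and two copies of
$v$. Match the copies of $c$ having a stub towards $u'$ to the short copies of
$u$, and symmetrically. Match the odd copies of $u$ to one half of the other
$2k-4$ copies of $v$, and the odd copies of $u'$ to the other half. Every free
strand of this square now ends at a short copy.

Fix the matchings over the remaining rungs arbitrarily. Any other square with
a boundary edge has the form $uu'v'v$, where $uv$ and $u'v'$ are rungs. The
edges $uu'$ and $vv'$ lie in no further square with a boundary edge, so their
matchings are at our disposal. We describe how the strands starting with a
stub of $u$ are led to short copies. Those starting at $u'$ are treated
symmetrically, and the matchings are then completed arbitrarily.

Let $uu'$ be even. Of the $\delta_u+\delta_{u'}$ strands, $\delta_u$ end at
once at a short copy of $u$. The other $\delta_{u'}$ reach copies of $v$, and
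we match these to the short copies of $v'$.

Let $uu'$ be odd. Now all $\delta_u+\delta_{u'}$ strands reach copies of $v$.
Match $\delta_{u'}$ of these to the short copies of $v'$. Match the other
$\delta_u$ to copies of $v'$ whose rung leads to an even copy of $u'$; there
are $k-\delta_{u'}=\delta_u+2$ of them. Finally match the $\delta_u$ even
copies of $u'$ so reached to the short copies of $u$.

In both cases the strands from $u$ and those from $u'$ use different kinds of
copies at each vertex, so the two prescriptions are compatible.
\end{proof}

Next we order the edges at each copy. Two perpendicular edges at a copy form a
{\em turn}, and they are consecutive on a strand. Call the turn {\em regular}
if this strand is not free. At a regular turn the horizontal edge precedes the
vertical one. At any other turn, the edge nearer to the free end comes first
if the copy is in $Q$, and second if it is in $P$. Under either rule the
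comparisons alternate along a strand, so no three consecutive edges of a
strand are monotone. A turn between two inner edges is regular. By Lemma
\ref{l:strands}, so is a turn involving a matching edge over an even boundary
edge.

These comparisons extend to a linear order at each copy, satisfying (U2). At a
boundary copy there are at most two comparisons, and any comparison involving
the stub agrees with (U2). At an inner copy a cyclic set of comparisons would
have to use all four edges. If three of them are inner, the middle one
precedes both others or follows both, so there is no cycle. Otherwise the copy
lies on one of the $4$-cycles over a corner square. Let $h,w$ be its
horizontal and vertical inner edges, and $h',w'$ its horizontal and vertical
rungs. The turns $hw$ and $h'w'$ are regular. The turns $w'h$ and $h'w$ are
not, and in both the rung is nearer to the free end. So we may take
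$h'<w'<h<w$ in $Q$, and $h<w<h'<w'$ in $P$.

Fix such local orders, and understand increasing walks with respect to them.

\begin{lemma}\label{l:polygon}
The ends of an increasing walk of length at least $3$ are mapped to distinct,
nonadjacent vertices.
\end{lemma}

\begin{proof}
A {\em U-turn} is a walk whose image consists of one edge, a straight {\em
run} perpendicular to it, and one edge leading back to the same side. An
increasing U-turn has three properties.
\begin{itemize}
\item[(i)] Its run has length at least $2$. Otherwise it would consist of
three consecutive edges of a strand.
\item[(ii)] Its run is not along the boundary. Indeed, no edge of the run is a
stub, while one of the two boundary edges at a copy of a side vertex is.
\item[(iii)] Its two turns are not both regular, as one of them leads from a
vertical edge to a horizontal one.
\end{itemize}

Take a shortest counterexample to the lemma. Its image never backtracks. If it
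repeated a vertex, a closed part of length at least $4$ with the last edge
removed would give a shorter counterexample. So the image is a path, and
together with one more edge $e$ it forms a simple polygon. Consider the
bounding rectangle of this polygon. A maximal segment of the polygon on a side
of the rectangle is the run of a U-turn, unless it contains an end of $e$.

By (i) the polygon is not a square of the lattice, so two opposite sides of
the rectangle are at distance at least $2$. One of them misses $e$, hence
carries a run. By (i), then, both width and height are at least $2$. Thus $e$
misses a vertical and a horizontal side, say the right and the top one. Both
carry runs, and by (ii) neither lies on the boundary of the lattice.

Let the right side be in column $x$, where $3\le x\le k-1$. The upper turn of
its run is between inner edges. By (iii) the lower turn is not, so the run
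ends at $(x,1)$. The polygon continues from there with a segment in row $1$,
and by (ii) this segment contains an end of $e$. Likewise, the top run shows
that $e$ has an end in column $1$. Therefore $e$ is one of the two edges at
the corner $(1,1)$.

Suppose $e$ is vertical. Then the whole segment from $(1,1)$ to $(x,1)$
belongs to the image of the walk, and only its first edge can come from a
stub. As in (ii), this forces $x=3$. The lower turn of the right run now
involves a matching edge over the even edge from $(2,1)$ to $(3,1)$. So it is
regular, contrary to (iii). If $e$ is horizontal, the same argument applies to
the top run.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:plane}]
The union of the local orders has no cycle. Indeed, in a shortest cycle
consecutive comparisons would take place at different vertices, giving a
closed increasing walk, which Lemma \ref{l:polygon} forbids. Extend this union
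to a linear order of $E(H)$. By Lemma \ref{l:polygon} we obtain an unfolding.
Lemma \ref{l:main} and (\ref{e:count}) give
$\Lambda\sum_vf(v)\ge\Lambda|E|+\sum_u\delta_u$.
\end{proof}

The estimate sketched in the last section of \cite{cube} would read $|E|+2$
for $d=2$. It does not apply in that dimension, because it would charge only
$1/2$ to each end of a single boundary edge.

\section{The case of the finite lattice: worst case ratio}\label{s:worst}

We turn to Theorem \ref{thm:worst}, and begin with its upper bounds.

\begin{lemma}\label{l:upper}
For $d\ge2$ and even $k\ge4$ we have $\sigma(L^d_k)\le\tau$.
\end{lemma}
\begin{proof}
Giving weight $1/(2d-2)$ to every square of $L^d$ covers each edge exactly,
with load $d$ at each vertex. Restricting to $L^d_k$ shows
$\sigma(L^d_k)\le d$. This settles $d=2$, where $\tau=2$.

Let $d\ge3$. In the path $1,\dots,k$ charge the first edge wholly to $1$ and
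the last one wholly to $k$. For $2\le x\le k-2$ charge $(x-1)/(k-2)$ of the
edge $\{x,x+1\}$ to $x+1$, and the rest to $x$. The two extreme points are
charged $1$, and all others $(k-3)/(k-2)$. Do this on every line of the
lattice. Take the resulting cover of Fact \ref{f:split} with weight $(k-2)/k$,
and the cover of Lemma \ref{l:squares} with weight $2/k$.

An extreme coordinate of a vertex contributes $(k-2)/k+1/k$ to its load, and
any other coordinate contributes $(k-3)/k+2/k$. Both equal $1-1/k$. So every
load is at most $d(1-1/k)+(k-2)/k=d-(d-k+2)/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}(c)]
Let $G$ be a finite spanned subgraph of $L^d$. Consider the linear program
which gives nonnegative weights to the finitely many stars and squares of
$L^d$ meeting $G$, covers each edge of $G$ with weight at least $1$, and
minimizes the largest load $t$ on $G$. Each of these stars and squares meets
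$G$ in a star, a square or an independent set. So $\sigma(G)$ is at most the
optimum, by Fact \ref{f:stinson}.

The uniform weighting of the squares is feasible with $t=d$. Suppose it is
optimal. An optimal dual solution consists of nonnegative weights $z$ on the
edges and $\lambda$ on the vertices of $G$, with $\sum_v\lambda_v=1$. Extend
both by zero. Then
\begin{equation}\label{e:dual}
\sum_{uv\in E(S)}z_{uv}\le\sum_{v\in V(S)}\lambda_v
\end{equation}
for every star and square $S$ of $L^d$. By complementary slackness equality
holds for the squares meeting $G$, and it holds trivially for the others.
Hence the finitely supported function
$$\varepsilon(uv)=z_{uv}-(\lambda_u+\lambda_v)/2$$
sums to zero around every square.

In a three-dimensional unit cube let $s_1,s_2,s_3$ be the sums of
$\varepsilon$ over the three classes of four parallel edges. Adding up
opposite faces gives $s_1+s_2=s_1+s_3=s_2+s_3=0$, so all three sums vanish.
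Suppose $\varepsilon$ is nonzero on some edge of direction $i$. As $d\ge3$, we
can choose two further directions. Among the edges of direction $i$ with
$\varepsilon\ne0$ take one for which the sum of these two coordinates is
largest. Raising one or both of them by $1$ gives three parallel edges on
which $\varepsilon$ vanishes, although the four values sum to zero. This
contradiction shows that $\varepsilon=0$.

Finally, among the vertices with $\lambda_v>0$ take one with the largest
coordinate sum. Its $d$ neighbors with a larger sum have $\lambda=0$. For the
star formed by $v$ and these neighbors, (\ref{e:dual}) reads
$d\lambda_v/2\le\lambda_v$, which is false. Thus the optimum is less than $d$.
\end{proof}

The lower bounds come from boxes which keep away from some faces of the
lattice. Write $x_+=\max\{x,0\}$.

\begin{lemma}\label{l:box}
Let $k\ge4$ and $0\le j\le d$, and let $N$ be binomially distributed with $j$
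trials and success probability $2/(k-2)$. Then
$$\sigma(L^d_k)\ge d-\frac{d-j}k-\frac12\,\mathbf E(N-2)_+ .$$
\end{lemma}

\begin{proof}
Let $U=\{2,\dots,k-1\}^j\times\{1,\dots,k\}^{d-j}$, and let $N(v)$ count the
neighbors of $v\in U$ in $L^d_k$ outside $U$. For uniformly random $v$ this
number is distributed as $N$.

Take two copies of each $v\in U$. Choose $\min\{N(v),2\}$ of its outside
neighbors, and attach stubs towards them to different copies. Over each edge
inside $U$ put a perfect matching which joins no two copies whose stubs point
along the same vector. This is possible: the forbidden pairs are disjoint, so
they all lie in one of the two perfect matchings. Put first the stubs of the
copies in $Q$, then the matching edges ordered by direction, and last the
stubs of the copies in $P$.

We check (U3). The image of an increasing walk does not backtrack, and its
part inside $U$ goes through the directions in order. So that part is a
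shortest path, say of length $\ell$. Each stub takes one coordinate out of its
range in $U$. Therefore the whole image is a shortest path, unless there are
two stubs pointing along the same vector. In that case the ends are at
distance $\ell$, and $\ell\ne1$ by the choice of the matchings.

With degrees taken in $L^d_k$, Lemma \ref{l:main} gives
$$2\sum_{v\in U}f(v)\ge2e(U)+\sum_{v\in U}\min\{N(v),2\}
=\sum_{v\in U}\big(\deg v-(N(v)-2)_+\big).$$
The mean degree over $U$ is $2j+2(d-j)(1-1/k)$. Divide by $2|U|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}(a) and (b)]
For (b) take $j=d$, and use
$\mathbf E(N-2)_+\le\mathbf E\binom N3=8\binom d3/(k-2)^3$.

For (a) put $m=k-2$ and $j=\min\{d,m\}$, so that $d-(d-j)/k=\tau$. If $k=4$ or
$d=2$, then $N\le j=2$, and Lemmas \ref{l:upper} and \ref{l:box} give
$\sigma(L^d_k)=\tau$. Otherwise $m>2$. The error term grows with $j$, so we
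may bound it at $j=m$. There $\mathbf EN=2$, and hence
$$\tfrac12\,\mathbf E(N-2)_+=\tfrac12\,\mathbf E(2-N)_+
=\Big(1-\frac2m\Big)^m+\Big(1-\frac2m\Big)^{m-1}\le2\exp(-2)<0.271,$$
where we used $\ln(1-2/m)\le-2/(m-1)$.
\end{proof}

\section{Conclusion}\label{s:conc}

On every subgraph of a cube each edge costs at least one unit of share size.
On finite lattices of even side and dimension at least three nothing more has
to be paid on average, while in the plane the boundary adds exactly
$k(k-2)/(k-1)$ to the total.

Our answer for the worst case ratio is not complete. For $d\ge3$ and even
$k\ge6$ we have only the bounds of Theorem \ref{thm:worst}. For fixed $d\ge3$
the difference $d-\sigma(L^d_k)$ is positive and $O(k^{-3})$, and we do not
know its order. The exact average ratio for odd $k$, and the exact ratio of the
$q$-ary cube for $q\ge3$, $d\ge2$, are also left open.

Every exact value in this paper is attained by a cover with stars and squares.
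It would be interesting to know whether such covers are optimal on all spanned
subgraphs of the cube.

\end{document}
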